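# Local Differential Privacy with Correlated Noise Pays an Exponential Worst-Case Price for Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who hold correlated noise can send one message each to an untrusted server and still obtain the accuracy of central differential privacy (DP). We ask how much of this survives when every message is lost independently with probability $\beta\le1/2$. We allow arbitrary correlations, encoders and decoders, with no limit on computation or message length. We require pure $\varepsilon$-DP, $\varepsilon\le1$, against the server alone.

Consider the statistical tasks on finite alphabets that have at most $e^h$ answers and that a central $1$-DP algorithm solves from $m$ samples. Put
$$\Psi=\beta m+\min\Big\{\beta m/\varepsilon,\ \sqrt{\beta m\min\{m,h\}}\Big\}.$$
We show that $O(m^3\varepsilon^{-2})\,e^{O(\Psi)}$ users suffice for every such task. Once $\Psi$ exceeds an absolute constant, some such task needs $\varepsilon^{-2}e^{\Omega(\Psi)}$ users. In particular, selecting a nearly most frequent attribute among $d$, to constant accuracy, takes $d^{\Theta(\min\{\sqrt\beta,\,\beta/\varepsilon\})}$ users as $d\to\infty$. Without dropouts, $O(\varepsilon^{-1}\log d)$ suffice.

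## I. Introduction

Suppose that $n$ users hold independent samples $x_1,\dots,x_n$ from an unknown distribution $P$ on a finite set $\mathcal X$. An honest-but-curious server wishes to answer a question about $P$, and each user sends it a single message.

When the users randomize independently, this is the local model of DP, which can be much less accurate than a trusted curator. Pathegama, Avasarala, Cadambe and Ziani [1] showed that, for sums, correlating the users' noise closes the gap under pure DP. They attribute the gap to the independence of the noise. If general encodings are allowed, their conclusion holds for every task on finite alphabets, because correlated keys can reveal the output of a central algorithm and nothing else [2], [3].

These constructions need every message to arrive. In federated systems some messages do not, and correlated noise has been proposed as a way to tolerate this without a recovery round [4]. We study the most general form of that proposal.

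**Definition 1.** In a *one-message protocol*, a trusted dealer draws keys $(R_0,R_1,\dots,R_n)$ from any joint law, independently of the data. The server holds $R_0$, and user $i$ sends a function $M_i$ of $(x_i,R_i)$. The protocol is *$\varepsilon$-DP* if the transcript $T=(R_0,M_1,\dots,M_n)$ satisfies
$$\Pr(T\in E\mid x)\le e^\varepsilon\Pr(T\in E\mid x')$$
for all events $E$ and all $x,x'\in\mathcal X^n$ that differ in one entry. Each message is lost independently with probability $\beta$. The server answers from its *view*, which consists of $R_0$, the messages that arrive, and the identities of their senders.

Private coins are part of the keys. Independent keys give local DP, and $M_i=x_i+R_i$ gives the mechanisms of [1]. Since all messages arrive with positive probability, privacy of the transcript is equivalent to privacy of the view.

*With the best possible correlation, how many users does it take to do what a trusted curator does with $m$ samples?*

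We determine the worst-case answer, up to a polynomial factor in $m$ and a constant factor in the exponent, for all $\beta\le1/2$ and $\varepsilon\le1$. For yes/no questions the exponent is $\Theta(\beta m)$. For tasks with arbitrarily many answers it is
$$\Theta\big(m\min\{\beta/\varepsilon,\sqrt\beta\}\big).$$
Thus every fixed dropout rate brings back an exponential gap to the central model, even though no user colludes with the server. At high privacy the exponent scales with the square root of the dropout rate.

The lower bound rests on an inequality that holds for every private one-message protocol (Theorem 2). By discarding messages selectively, one can make data from a distribution $Q$ resemble data from a nearby distribution $P$ with random dropouts. So a protocol that would notice the change from $Q$ to $P$ must already leak information about that change when it runs on $Q$. Privacy allows this for only a limited number of independent changes.

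### A. Related work

The closest work is that of Vithana, Cadambe, Calmon and Jeong [4]. They optimize correlated Gaussian noise and linear decoders for one-round mean estimation with dropouts and collusion. In that problem the gap between the local and central models is only polynomial. Secure aggregation [5] handles dropouts by returning to the surviving users, which Definition 1 excludes. That a server holding surplus messages can evaluate a protocol on many subsets of them is familiar from ad hoc private simultaneous messages [6]. Selective dropout has also been studied as an attack on the accuracy of local histograms [7].

Selection among $d$ attributes, at constant accuracy and privacy, takes $O(\log d)$ samples centrally [8] and $\Omega(d\log d)$ locally [9], [10]. Cheu and Ullman [11] proved an $\Omega(\sqrt d)$ bound for pan-private and robust shuffle protocols, and Asi et al. [12] study selection through federated interfaces. Bounds of this kind do not carry over to arbitrary keys, which have full central power at $\beta=0$. Like [11], we use a hybrid argument over users. Our hybrids track a relative entropy, and each step exchanges side information about one user for the chance that this user drops out. We also use the mutual information bound for DP that goes back to [13].

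Our protocols are assembled from known tools. These are private simultaneous messages [2], [3], correlated sampling by exponential races [14], and local frequency estimation [15]. The use of correlated sampling and subsampling to make a private algorithm repeat its output comes from [16], [17]. What we add is the balance between repeatability and the survival of a group of users, and the proof that this balance is optimal.

## II. Preliminaries

### A. Notation

Throughout, $0<\beta\le1/2$, $p=1-\beta$ and $0<\varepsilon\le1$. Logarithms are natural. We write $D$, $\chi^2$ and $\mathrm{TV}$ for relative entropy, chi-squared divergence and total variation distance, and $I$ for mutual information. Keys and messages lie in arbitrary standard Borel spaces. For a fixed protocol, $\Pi_P$ is the law of the server's view when the data are i.i.d. from $P$.

### B. Differential privacy

A channel is $\varepsilon$-DP if its output laws for any two inputs are within a factor $e^\varepsilon$ on every event. Both lemmas of this section are proved in Appendix A.

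**Lemma 1 (Posteriors of a private channel).** Let $X$ have law $Q$ with full support on a finite set, and let $O$ be the output of an $\varepsilon$-DP channel applied to $X$. Put
$$\rho(x)=\frac{\Pr(X=x\mid O)}{Q(x)},\qquad \chi^2(\rho)=\mathbb E_Q(\rho-1)^2,\qquad D(\rho)=\mathbb E_Q[\rho\ln\rho].$$
Then, almost surely,
$$\max\rho-\min\rho\le2\varepsilon,\qquad \tfrac16\chi^2(\rho)\le D(\rho)\le\chi^2(\rho)\le\varepsilon^2. \tag{1}$$
Consequently, if $X_1,\dots,X_n$ are independent and $T$ is $\varepsilon$-DP, then $I(X_1,\dots,X_n;T)\le n\varepsilon^2$.

Our lower bounds also cover *multi-cohort protocols*, which have any finite number of stages. At each stage the server uses its earlier views to choose an $\varepsilon$-DP one-message protocol, and runs it with fresh keys on new users. At most $n$ users are invited in total. The next lemma handles this adaptivity.

**Lemma 2 (Change of measure).** Let $\mathsf P$ and $\mathsf Q$ be laws of a finite sequence $(V_1,V_2,\dots)$, each given by transition kernels. Let $k_u$ be the relative entropy of the $\mathsf P$-kernel with respect to the $\mathsf Q$-kernel at stage $u$, regarded as a function of $V_{<u}$. Put $K=\sum_u k_u$. Then, for every event $E$,
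$$\mathsf P(E)\le4\,\mathsf Q(E)+8\,\mathbb E_{\mathsf Q}K .$$

### C. Cost function

A *task* consists of finite sets $\mathcal X$ and $\mathcal Y$, a family of distributions on $\mathcal X$, and a set of correct answers in $\mathcal Y$ for each distribution in the family.

For an integer $m\ge1$ and $h\in[\ln2,\infty]$, let $\mathcal T(m,h)$ be the class of tasks with the following two properties.

- The answer set satisfies $\ln|\mathcal Y|\le h$.
- Some central $1$-DP algorithm, given $m$ i.i.d. samples from any distribution in the family, is correct with probability at least $0.99$.

The cost $N(m,h,\beta,\varepsilon)$ is the least $n$ such that every task in $\mathcal T(m,h)$ has an $\varepsilon$-DP one-message protocol with at most $n$ users that is correct with probability at least $0.9$, for every distribution in the family.

*Remark 1.* Without dropouts, $3m/\varepsilon$ users suffice for every task in the class; see Appendix B. The exponential growth below is therefore caused by the dropouts.

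## III. The main result

Write $\bar h=\min\{m,h\}$ and
$$\Psi=\beta m+\min\Big\{\frac{\beta m}{\varepsilon},\ \sqrt{\beta m\bar h}\Big\}.$$

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds for all $m\ge1$, $h\ge\ln2$, $0<\beta\le1/2$ and $0<\varepsilon\le1$. If $\Psi\ge C$, then
$$N(m,h,\beta,\varepsilon)\ \ge\ \varepsilon^{-2}e^{c\Psi}, \tag{2}$$
and this remains true if multi-cohort protocols are allowed.

Conversely, for every value of $\Psi$,
$$N(m,h,\beta,\varepsilon)\ \le\ Cm^3\varepsilon^{-2}e^{C\Psi}. \tag{3}$$
Indeed, let $A:\mathcal X^m\to\mathcal Y$ be any $1$-DP algorithm on finite alphabets with $\ln|\mathcal Y|\le h$. An $\varepsilon$-DP one-message protocol with at most this many users reproduces the law of $A(P^m)$ to within total variation $0.05$, for every $P$.

The exponent has three regimes.

| Length of the answer | Order of $\Psi$ |
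|---|---|
| $\bar h\le\beta m$ | $\beta m$ |
| $\beta m\le\bar h\le\beta m/\varepsilon^2$ | $\sqrt{\beta m\bar h}$ |
| $\bar h\ge\beta m/\varepsilon^2$ | $\beta m/\varepsilon$ |

We first prove the inequality behind (2).

**Theorem 2.** Fix an $\varepsilon$-DP one-message protocol. Let $P$ and $Q$ be distributions on $\mathcal X$ with
$$\chi^2(P\|Q)\le\frac\beta6,\qquad \mathrm{TV}(P,Q)\le\frac{\beta}{2\varepsilon}. \tag{4}$$
Suppose that $P(x)/Q(x)$ depends on $x$ only through a statistic $\xi(x)$. Then
$$D(\Pi_P\|\Pi_Q)\ \le\ I\big(\xi(X_1),\dots,\xi(X_n);\,T\big), \tag{5}$$
where $T$ is the transcript on data $X_1,\dots,X_n$ drawn i.i.d. from $Q$.

The right side of (5) is computed under $Q$ alone, so a single privacy budget controls many alternatives $P$ at once. Rejection sampling on the data can imitate $P$ only when $pP\le Q$, which forces $\mathrm{TV}(P,Q)\le\beta$. The proof applies rejection sampling to one *message* at a time, and this reaches the larger range (4).

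*Proof.* By (4), $P$ is supported within the support of $Q$, so we may assume that $Q$ has full support. Let $P_\xi$ and $Q_\xi$ be the laws of $\xi$, and call $\xi_i=\xi(X_i)$ the *label* of user $i$. For $0\le k\le n$, define an experiment with independent data as follows.

- The key $R_0$ is observed.
- Each user $i\le k$ draws $X_i$ from $P$. Its message is observed with probability $p$, independently, and is otherwise marked as missing.
- Each user $i>k$ draws $X_i$ from $Q$. Its message and its label are both observed.

Let $\mathsf P_k$ be the law of the observation. Let $\mathsf Q_k$ be its law when all data are drawn from $Q$ and the observed labels are replaced by independent draws from $Q_\xi$. Put $D_k=D(\mathsf P_k\|\mathsf Q_k)$. Since $\mathcal X$ is finite, $d\mathsf P_k/d\mathsf Q_k$ is bounded, and all divergences below are finite. The left side of (5) is $D_n$ and the right side is $D_0$. It suffices to prove $D_k\le D_{k-1}$.

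Fix $k$. Let $W$ be everything observed except the entry of user $k$. Consider three laws of $(W,M_k)$:

- $\mu$, its law under $\mathsf P_{k-1}$;
- $\mu^+$, its law in the same experiment with $X_k$ drawn from $P$;
- $\nu$, its law under $\mathsf Q_{k-1}$.

The keys and the other messages do not depend on $X_k$. Hence $\mu$ and $\mu^+$ have the same $W$-marginal $\mu_W$. The chain rule gives
$$D_{k-1}=D(\mu\|\nu)+I(\xi_k;W,M_k), \tag{6}$$
$$D_k=p\,D(\mu^+\|\nu)+\beta\,D(\mu_W\|\nu_W), \tag{7}$$
where the mutual information is computed under $\mathsf P_{k-1}$.

The pair $(W,M_k)$ is a function of the transcript, the other users' data and the dropout pattern. So the channel from $X_k$ to $(W,M_k)$ is $\varepsilon$-DP. By taking mixtures, so is the channel from $\xi_k$. Let $\rho$ be the posterior density of $\xi_k$ relative to $Q_\xi$, as in Lemma 1. Since $P/Q$ is a function of $\xi$,
$$\frac{d\mu^+}{d\mu}=1+g,\qquad g=\sum_z\big(\rho(z)-1\big)\big(P_\xi(z)-Q_\xi(z)\big).$$
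By (1), (4) and Cauchy–Schwarz,
$$|g|\le2\varepsilon\,\mathrm{TV}(P,Q)\le\beta,\qquad g^2\le\chi^2(P\|Q)\,\chi^2(\rho)\le\beta\,D(\rho).$$
Averaging the second bound yields
$$\mathbb E_\mu g^2\le\beta\,I(\xi_k;W,M_k). \tag{8}$$

The first bound shows that $\mu^-=(\mu-p\mu^+)/\beta$ is a probability measure, with density $1-pg/\beta$ relative to $\mu$. Its $W$-marginal is $\mu_W$, so data processing gives $D(\mu_W\|\nu_W)\le D(\mu^-\|\nu)$. We insert this in (7), and then use $\mu=p\mu^++\beta\mu^-$ and $D\le\chi^2$:
$$\begin{aligned}
D_k&\le p\,D(\mu^+\|\nu)+\beta\,D(\mu^-\|\nu)\\
&=D(\mu\|\nu)+p\,D(\mu^+\|\mu)+\beta\,D(\mu^-\|\mu)\\
&\le D(\mu\|\nu)+\Big(p+\frac{p^2}{\beta}\Big)\mathbb E_\mu g^2 .
\end{aligned}$$
Since $p+p^2/\beta=p/\beta\le1/\beta$, equations (6) and (8) give $D_k\le D_{k-1}$. ∎

*Proof of the lower bound in Theorem 1.* Let $\mathcal X=\{0,1\}^d$. Let $P_\theta$ be the product distribution with mean vector $\theta$, and let $e_j$ be the $j$th unit vector. Fix a multi-cohort protocol with at most $n$ users. Write $\mathsf P_\theta$ for the joint law of its views, and $Y$ for its answer.

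**Step 1: changing one coordinate.** Let $0<s\le1/2$, let $\theta\in[s,1/2]^d$, and let
$$0<\tau\le\tau_0(s):=\min\Big\{\sqrt{\beta s/12},\ \frac{\beta}{2\varepsilon}\Big\}.$$
The pair $(P_{\theta+\tau e_j},P_\theta)$ has total variation distance $\tau$. Its chi-squared divergence is $\tau^2/(\theta_j(1-\theta_j))\le2\tau^2/s$. So it satisfies (4), and $\xi$ can be taken to be the $j$th coordinate.

Condition on any past, and consider the next cohort, of size $n_u$. Under $P_\theta$ the $d$ columns of its data matrix are independent. Theorem 2 and Lemma 1 therefore give
$$\sum_jD\big(\Pi_{P_{\theta+\tau e_j}}\big\|\Pi_{P_\theta}\big)\le\sum_jI(\text{column }j;T)\le I(\text{all columns};T)\le n_u\varepsilon^2 .$$
The cohort sizes sum to at most $n$ on every history. Applying Lemma 2 for each $j$ and summing, we obtain, for any events $E_1,\dots,E_d$,
$$\sum_j\mathsf P_{\theta+\tau e_j}(E_j)\ \le\ 4\sum_j\mathsf P_\theta(E_j)+8n\varepsilon^2. \tag{9}$$

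**Step 2: a detection task.** Let $s=\beta/12$, so that $\tau_0(s)=s$. The task is to answer "no" when all means equal $s$, and "yes" when one mean equals $2s$ and the others equal $s$. Take $\tau=s$ in (9), and let every $E_j$ be the event "yes". A successful protocol has $0.9d\le0.4d+8n\varepsilon^2$, so
$$n\ge\frac{d}{16\varepsilon^2}. \tag{10}$$

**Step 3: a search task.** Now let $s>0$ be arbitrary. Take $\tau\le\tau_0(s)$ and an integer $L\ge1$ with $s+L\tau\le1/2$. All means lie in $\{s,s+\tau,\dots,s+L\tau\}$, and at least one equals $s+L\tau$. The task is to output some $j$ with $\theta_j>s$. We claim that
$$n\ge\frac{b}{16\varepsilon^2}\qquad\text{whenever}\qquad b:=(d/4)^{1/L}\ge16. \tag{11}$$

Draw the means independently, with $\Pr(\theta_j=s+i\tau)$ proportional to $b^{-i}$ for $0\le i\le L$. Call this prior $w$. Each mean takes the top value with probability at least $b^{-L}/2=2/d$. So some mean does with probability at least $1-e^{-2}$, and a successful protocol has
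$$\Pr(\theta_Y>s)\ge0.9\,(1-e^{-2})\ge3/4 .$$

Average (9) over $w$, with $E_j=\{Y=j\}$. The right side equals $4+8n\varepsilon^2$. On the left, discard the terms in which $\theta_j$ has the top value. The remaining terms satisfy $w(\theta)=b\,w(\theta+\tau e_j)$. Substituting $\theta'=\theta+\tau e_j$ shows that the left side is at least
$$b\sum_j\ \sum_{\theta':\,\theta'_j>s}w(\theta')\,\mathsf P_{\theta'}(Y=j)=b\Pr(\theta_Y>s)\ge\frac{3b}4 .$$
Since $4\le b/4$, this proves (11).

**Step 4: both tasks are easy for a curator.** In the search task take $L\tau=s$. Given $m$ samples, let $N_j$ count the ones in coordinate $j$. By Chernoff's bounds, except with probability $de^{-sm/36}$, every coordinate of mean $s$ has $N_j\le4sm/3$ and every coordinate of mean $2s$ has $N_j\ge5sm/3$.

For detection, compare $\max_jN_j+\mathrm{Laplace}(1)$ with $3sm/2$. For search, output $j$ with probability proportional to $e^{N_j/2}$ [8]. Both algorithms are $1$-DP. On the event above, each errs with probability at most $de^{-sm/6}$. Both are therefore correct with probability at least $0.99$ when
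$$d=\lfloor e^{sm/36}/200\rfloor .$$
We use this $d$. Once $sm$ exceeds an absolute constant, it satisfies $\ln(d/4)\ge sm/40$.

**Step 5: choice of parameters.** Suppose first that $\bar h\le\beta m$, so that $\Psi\le2\beta m$. The detection task has two answers, and $sm=\beta m/12\ge\Psi/24$. For large $\Psi$ it lies in $\mathcal T(m,h)$, and (10) gives (2).

Suppose next that $\bar h>\beta m$. Both terms in the minimum defining $\Psi$ are then at least $\beta m$, so
$$\Psi\le2\min\big\{\beta m/\varepsilon,\sqrt{\beta m\bar h}\big\}\le2\bar h .$$
Use the search task with
$$s=\frac{\bar h}{4m},\qquad L=\lceil s/\tau_0(s)\rceil,\qquad \tau=s/L .$$
Here $2s\le1/2$, $sm\ge\Psi/8$ and $\ln d\le h$, so for large $\Psi$ the task lies in $\mathcal T(m,h)$. Since $s>\beta/4$, we have $\tau_0(s)<s$ and hence $L\le2s/\tau_0(s)$. It follows that
$$\ln b\ \ge\ \frac{sm}{40L}\ \ge\ \frac{m\,\tau_0(s)}{80}\ =\ \frac1{80}\min\Big\{\sqrt{\frac{\beta m\bar h}{48}},\ \frac{\beta m}{2\varepsilon}\Big\}\ \ge\ \frac{\Psi}{1120}.$$
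For large $\Psi$, (11) now gives (2). ∎

*Proof (sketch) of achievability.* Divide the users into blocks of size $\ell=\lambda m$. Correlated keys let a block reveal one chosen function of its data, provided that all its members respond. This happens with probability $e^{-\Theta(\beta\lambda m)}$. Each block runs $A$ on a secret subsample of size $m$.

If $\lambda\approx1/\varepsilon$, the result is already $\varepsilon$-DP, and one complete block suffices. This gives the exponent $\beta m/\varepsilon$.

For smaller $\lambda$, each block releases only one privatized bit about its result. Subsampling reduces the information between the block's data and its result to $O(\bar h/\lambda)$. With shared sampling randomness, most results then fall in a list of size $e^{O(1+\bar h/\lambda)}$, whose frequencies the server can estimate. The total exponent is $O(\beta\lambda m+\bar h/\lambda)$, and optimizing over $\lambda\ge1$ gives $\beta m+\sqrt{\beta m\bar h}$. Appendix B contains the full proof. ∎

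We close with a standard problem. In *$\alpha$-selection*, the data come from an arbitrary distribution on $\{0,1\}^d$, $d\ge2$. The server must output, with probability at least $0.9$, a coordinate whose mean is within $\alpha$ of the largest.

**Corollary 1.** Let $0<\alpha\le1/8$, and put $r=\min\{\sqrt\beta,\beta/\varepsilon\}$ and $\gamma=\min\{1,r/(28\alpha)\}$.

1. If $d^\gamma\ge64$, every $\varepsilon$-DP multi-cohort protocol for $\alpha$-selection needs at least $d^\gamma/(64\varepsilon^2)$ users.
2. If $\varepsilon\le8\alpha$, an $\varepsilon$-DP one-message protocol solves it with $\mathrm{poly}(\ln d,1/\alpha)\,\varepsilon^{-2}d^{\min\{1,Cr/\alpha\}}$ users, for an absolute constant $C$.

*Proof.* For part 1, apply (11) with $s=1/4$, $L=\lceil2\alpha/\tau_0(s)\rceil$ and $\tau=2\alpha/L$. An $\alpha$-optimal coordinate then has mean greater than $s$. Since $\tau_0(1/4)\ge r/7$, we have $1/L\ge\gamma$, and so $b\ge d^\gamma/4$.

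For part 2, the exponential mechanism [8] with privacy $\varepsilon_0$ solves the problem with probability $0.99$ from $O(\alpha^{-2}\ln d+(\alpha\varepsilon_0)^{-1}\ln d)$ samples. With $\varepsilon_0=\varepsilon\le8\alpha$, bound (12) in Appendix B gives the power $d^{O(\beta/(\alpha\varepsilon))}$. With $\varepsilon_0=1$ and $h=\ln d$, bound (3) gives $d^{O(\beta/\alpha^2+\sqrt\beta/\alpha)}$, which is $d^{O(\sqrt\beta/\alpha)}$ when $\sqrt\beta\le\alpha$. Finally, randomized response on one assigned coordinate per user succeeds with $O(d\ln d/(\alpha\varepsilon)^2)$ users. Take the best of the three. ∎

When $\alpha\le r/28$, the number of users is therefore linear in $d$ up to a logarithm, as it is with independent noise.

## IV. Conclusion

With reliable delivery, correlation gives one-message protocols the power of a trusted curator. With independent dropouts, the worst-case price under pure DP is exponential, and its exponent has order $\beta m+\min\{\beta m/\varepsilon,\sqrt{\beta m\bar h}\}$. Disjoint blocks of users, each useless if one member is missing, already attain this order. For the hardest tasks, no erasure code or other design of the keys improves the exponent by more than a constant factor.

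Theorem 1 concerns the worst case, and particular tasks such as sums are much cheaper. Our protocols use a trusted dealer and very long keys and messages, and we do not claim that they resist collusion. The lower bound continues to hold under any further restriction of this kind. We have not determined the leading constant in the exponent, the corresponding law for approximate DP, or the selection exponent when $\varepsilon$ is much larger than $\alpha$.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* As a function of $O$, the quantity $\rho(x)$ is the density of the law of $O$ given $X=x$, relative to the law of $O$. Privacy therefore gives $\max\rho\le e^\varepsilon\min\rho$ almost surely. Since $\mathbb E_Q\rho=1$, we have $\min\rho\le1$. Hence $\max\rho\le e$ and
$$\max\rho-\min\rho\le e^\varepsilon-1\le2\varepsilon .$$
A variable confined to an interval of length $2\varepsilon$ has variance at most $\varepsilon^2$, so $\chi^2(\rho)\le\varepsilon^2$.

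The inequality $\ln u\le u-1$ gives $D(\rho)\le\chi^2(\rho)$. The function $u\ln u-u+1$ and its derivative vanish at $1$, and its second derivative is at least $1/e$ on $(0,e]$. It is thus at least $(u-1)^2/(2e)$ there, which gives $D(\rho)\ge\chi^2(\rho)/6$.

Finally, independence gives $I(X_1,\dots,X_n;T)=\sum_iI(X_i;T,X_{<i})$. Each channel $X_i\mapsto(T,X_{<i})$ is $\varepsilon$-DP, so each term is at most $\varepsilon^2$. ∎

*Proof of Lemma 2.* Define a third law $\widetilde{\mathsf P}$. At stage $u$ it uses the $\mathsf P$-kernel if $k_1+\dots+k_u\le1$, and the $\mathsf Q$-kernel otherwise. This rule depends only on $V_{<u}$. Let $\widetilde K\le\min\{1,K\}$ be the sum of $k_u$ over the stages of the first kind. By the chain rule,
$$D(\widetilde{\mathsf P}\|\mathsf Q)=\mathbb E_{\widetilde{\mathsf P}}\widetilde K .$$

Put $E'=E\cup\{K>1\}$. The laws $\mathsf P$ and $\widetilde{\mathsf P}$ agree on subsets of $\{K\le1\}$, and in particular on the complement of $E'$. So $\mathsf P(E)\le\mathsf P(E')=\widetilde{\mathsf P}(E')$.

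Apply the Donsker–Varadhan inequality
$$\mathbb E_{\widetilde{\mathsf P}}f\le D(\widetilde{\mathsf P}\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^f$$
to $f=\mathbf 1_{E'}+\widetilde K\in[0,2]$. Since $e^u\le1+4u$ on $[0,2]$,
$$\widetilde{\mathsf P}(E')\le\ln\mathbb E_{\mathsf Q}e^f\le4\big(\mathsf Q(E)+\mathsf Q(K>1)+\mathbb E_{\mathsf Q}K\big).$$
Markov's inequality completes the proof. ∎

## Appendix B. Proof of achievability in Theorem 1

We use the following standard form of private simultaneous messages [2], [3].

**Lemma 3.** Let $B$ be a randomized map from $\mathcal X^\ell$ to a finite set. There is a one-message protocol for $\ell$ users with the following properties. On input $u$, the complete transcript determines a sample of $B(u)$. Given this sample, the law of the transcript does not depend on $u$.

*Proof.* Identify $\mathcal X$ and the output set with cyclic groups. The dealer independently draws:

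- a secret table $F$, with $F(u)$ distributed as $B(u)$ for each $u$;
- a uniform shift $z\in\mathcal X^\ell$;
- uniform pads $\kappa_i(v)$ in the output group, for $i\le\ell$ and $v\in\mathcal X^\ell$.

The server receives the table $v\mapsto F(v-z)+\sum_i\kappa_i(v)$. User $i$ receives $z_i$ and $\kappa_i$. It sends $v_i^*=u_i+z_i$, together with the pads $\kappa_i(v)$ for all $v$ with $v_i=v_i^*$.

The server knows every pad at $v^*$ and recovers $F(u)$. The point $v^*$ and the revealed pads are uniform and independent. Every other table entry contains its own unrevealed pad, so these entries are also uniform and independent of the rest. The law of the transcript thus depends on $(F,u)$ only through $F(u)$. ∎

Fix a $1$-DP algorithm $A$ and a distribution $P$, and let $q$ be the law of $A(P^m)$. For an integer $\lambda\ge1$, define $A_\lambda$ on $\ell=\lambda m$ inputs, arranged in $m$ rows of length $\lambda$. It picks one entry uniformly from each row and runs $A$ on the picked entries. On i.i.d. inputs from $P$, its output law is $q$.

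### A. The first protocol

Let $B$ be any $\varepsilon$-DP algorithm with $\ell$ inputs and finitely many outputs. Apply Lemma 3 independently to $\lceil3p^{-\ell}\rceil$ disjoint blocks, and output the result of the first complete block. This protocol is $\varepsilon$-DP, and it finds no complete block with probability at most $e^{-3}<0.05$. Since $p^{-1}\le e^{2\beta}$, it uses
$$n\le4\ell\,e^{2\beta\ell} \tag{12}$$
users.

We may take $B=A_\lambda$ with $\lambda=\lceil2/\varepsilon\rceil$. To see that this is $\varepsilon$-DP, fix an output and all rows but one. The probability of the output has the form $\lambda^{-1}\sum_af(u_a)$, where the $u_a$ are the entries of the remaining row and $\max f\le e\min f$. Changing one entry multiplies this by at most $1+(e-1)/\lambda\le e^\varepsilon$.

Here $\ell\le3m/\varepsilon$. Without dropouts a single block suffices, which proves Remark 1. With dropouts, (12) gives
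$$n\le12\,(m/\varepsilon)\,e^{6\beta m/\varepsilon}. \tag{13}$$

### B. The second protocol

**Step 1: subsampling reduces information.** Let $U=(U_1,\dots,U_m)$ be the rows of an i.i.d. input. Let $X_i$ be the entry picked from $U_i$, and let $Y=A_\lambda(U)$. We claim that
$$I(U;Y)\le6\bar h/\lambda. \tag{14}$$

The row $U_i$ can be generated from $X_i$ by placing it at a uniform position among $\lambda-1$ fresh samples. Therefore
$$I(U;Y)=\sum_iI(U_i;Y,U_{<i})\le\sum_iI(U_i;Y,X_{<i}).$$
The channel $X_i\mapsto(Y,X_{<i})$ is $1$-DP. Let $\rho$ be the posterior density of $X_i$ relative to $P$. The posterior density of $U_i$ relative to $P^\lambda$ is then $\lambda^{-1}\sum_a\rho(u_a)$. Its chi-squared divergence from $P^\lambda$ equals $\chi^2(\rho)/\lambda$, which is at most $6D(\rho)/\lambda$ by Lemma 1. Since $D\le\chi^2$,
$$I(U;Y)\le\frac6\lambda\sum_iI(X_i;Y,X_{<i})=\frac6\lambda\,I(X_1,\dots,X_m;Y).$$
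The last mutual information is at most $\ln|\mathcal Y|\le h$, and it is at most $m$ by Lemma 1. This proves (14).

**Step 2: a short list of results.** Put
$$\eta=0.01,\qquad \Gamma=\exp\big((6\bar h/\lambda+1)/\eta\big).$$
The variable $\ln(A_\lambda(Y\mid U)/q(Y))$ has mean $I(U;Y)$. Its negative part has mean at most $1$, because $u\ln(1/u)\le1$. Markov's inequality, applied to its positive part, gives
$$\Pr\big(A_\lambda(Y\mid U)>\Gamma q(Y)\big)\le\eta. \tag{15}$$

The dealer publishes independent exponential variables $Z=(Z_y)_{y\in\mathcal Y}$ of mean one. Define
$$\varphi(u)=\arg\min_y\ Z_y/A_\lambda(y\mid u).$$
For each fixed $u$, the minimizer has law $A_\lambda(\cdot\mid u)$, and the minimum is exponential with mean one. Let $\pi$ be the law of $\varphi(U)$ given $Z$. Then $\mathbb E\pi=q$.

Let $\mathcal L=\{y:Z_y\le\Gamma q(y)/\eta\}$. If $\varphi(U)\notin\mathcal L$, then either the minimum exceeds $1/\eta$, or $A_\lambda(\varphi(U)\mid U)>\Gamma q(\varphi(U))$. Using (15) and $\Pr(Z_y\le a)\le a$, we obtain
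$$\mathbb E\,\pi(\mathcal L^c)\le2\eta,\qquad \mathbb E|\mathcal L|\le\Gamma/\eta. \tag{16}$$

The server does not know $q$, but it knows a list containing $\mathcal L$. Let $q_0$ be the output law of $A$ on one fixed dataset. Changing the $m$ inputs one at a time shows that $q\le e^mq_0$. Hence
$$\mathcal L\subseteq\mathcal L_0:=\{y:Z_y\le e^m\Gamma q_0(y)/\eta\},\qquad \mathbb E|\mathcal L_0|\le e^m\Gamma/\eta .$$

**Step 3: one private bit per block.** Form $G$ disjoint blocks of $\ell$ users, with data $U^{(1)},\dots,U^{(G)}$. For each block $t$, the dealer publishes an independent uniformly random function $f_t:\mathcal Y\to\{\pm1\}$. By Lemma 3, the block reveals only
$$b_t=\sigma_t\,f_t\big(\varphi(U^{(t)})\big),$$
where $\sigma_t$ is a secret independent sign with $\Pr(\sigma_t=1)=e^\varepsilon/(1+e^\varepsilon)$. Each user affects one bit, and that bit is protected by randomized response. The whole transcript is therefore $\varepsilon$-DP.

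Put $a=p^\ell\tanh(\varepsilon/2)$. The server computes
$$\widehat\pi(y)=\frac1{Ga}\sum_{t\text{ complete}}f_t(y)\,b_t .$$
Given $Z$, this is an average of $G$ independent variables with mean $\pi(y)$ and absolute value at most $1/a$. Take
$$\zeta=\eta^2/\Gamma,\qquad G=\Big\lceil\frac{2\ln(2e^m\Gamma/\eta^2)}{a^2\zeta^2}\Big\rceil .$$
By Hoeffding's inequality, each estimate errs by more than $\zeta$ with conditional probability at most $\eta^2/(e^m\Gamma)$. Taking a union bound over $\mathcal L_0$ and averaging over $Z$ shows that, except with probability $\eta$,
$$|\widehat\pi(y)-\pi(y)|\le\zeta\qquad\text{for all }y\in\mathcal L_0. \tag{17}$$

**Step 4: the answer.** Let $\widetilde\pi(y)=\max\{\widehat\pi(y)-\zeta,0\}$ on $\mathcal L_0$, and let $\widetilde\pi=0$ elsewhere. If these weights sum to at most one, the server outputs $y$ with probability $\widetilde\pi(y)$ and gives the remaining probability to a fixed answer. Otherwise it outputs the fixed answer.

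On the event (17), we have $\widetilde\pi\le\pi$ everywhere and $\widetilde\pi\ge\pi-2\zeta$ on $\mathcal L$. The conditional law of the answer is then within total variation
$$1-\sum_y\widetilde\pi(y)\le\pi(\mathcal L^c)+2\zeta|\mathcal L|$$
of $\pi$. By (16), this bound has expectation at most $4\eta$. Adding the failure probability of (17) and using $\mathbb E\pi=q$, the law of the answer is within $5\eta=0.05$ of $q$.

**Step 5: the number of users.** Put $\Phi=\beta m+\sqrt{\beta m\bar h}$, and choose
$$\lambda=\Big\lceil\min\Big\{\bar h,\ \sqrt{\bar h/(\beta m)}\Big\}\Big\rceil .$$
Then $\ell\le2m^2$, $\beta\ell\le\Phi$ and $\bar h/\lambda\le1+\Phi$. It follows that $\ln\Gamma=O(1+\Phi)$ and $a\ge(\varepsilon/3)e^{-2\Phi}$. Therefore
$$n=G\ell\le C'm^3\varepsilon^{-2}e^{C'\Phi} \tag{18}$$
for an absolute constant $C'$.

Neither protocol depends on $P$. Since $\min\{\beta m/\varepsilon,\Phi\}\le\Psi$, the better of (13) and (18) proves (3). ∎
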